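# A Sharp Threshold for Distribution-Free Recovery in the Node Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Node Features Model of Majmudar and Vavasis, each node has a hidden vector of cluster memberships, and each edge weight is the log-odds of an inner product of two such vectors. They ask whether the *strong* nodes, those with membership at least $1/\sqrt2$ in some cluster, can be clustered efficiently without knowing the number of clusters $k$. We answer this for every feature distribution under which each cluster has strong nodes, and we determine how far the cut-off can be lowered.

Let $1/\sqrt2\le t<1$ and $s>1/2$, and suppose that for each cluster, membership at least $t$ occurs with positive probability. If $1/s+1/t<3$, a parameter-free polynomial-time algorithm, given the exact weights, finds $k$ and correctly clusters all nodes of membership at least $s$ with probability tending to one. If $1/s+1/t\ge3$ and $k\ge3$, no algorithm has this guarantee for all such distributions. If $1/s+1/t>3$ and $k$ may grow, then unless $\mathsf{NP}=\mathsf{RP}$ no polynomial-time algorithm has it, even on instances whose weights determine the clusters uniquely. For $t=1/\sqrt2$, the threshold is $s=(3+\sqrt2)/7\approx0.6306$.

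## 1 Introduction

Correlation Clustering [5] groups the nodes of a signed graph without being told the number of groups. To study the recovery of a ground truth in this setting, Majmudar and Vavasis [11] introduced the Node Features Model (NFM). Its noise comes from *fringe* nodes, whose membership in their cluster is weak enough that they can share negative edges with other members. The goal set in [11] is to recover the strong nodes in the presence of fringe nodes. In this work, we separate the two roles played by the cut-off for strength: the membership $t$ of the best nodes available in each cluster, and the membership $s$ of the nodes to be clustered correctly. For exact weights, $k\geq 3$ and $1/\sqrt2\le t<1$, we show that recovery for all feature distributions is possible precisely when the harmonic mean of $s$ and $t$ exceeds $2/3$.

Majmudar and Vavasis [11] analyze two semidefinite programs. One recovers the clusters if every cluster Laplacian is positive semidefinite, and the other if, among other conditions, every cluster's weight matrix is close to rank one. Recovery of the strong nodes in the presence of all fringe nodes is supported by experiments, and is conjectured for Dirichlet features.

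Methods from nonnegative matrix factorization estimate the features themselves. They need pure or nearly pure nodes [3, 7, 12], or features that are well spread over the simplex [6]. For example, the method of [10] takes $k$ as input, and the analysis of its linear programs needs a node within $O(1/k)$ of each vertex of the simplex. Our conditions on $s$ and $t$ do not depend on $k$, and the other nodes are unrestricted.

Arora, Gupta, Kapila and Fazel [2] study clustering from the Gram matrix of probability vectors. They identify the ambiguity caused by rotating the simplex, and give conditions for the clustering to be unique. Our impossibility result uses this ambiguity. It also uses a hexagon lying in two triangles, a familiar example of non-uniqueness in matrix factorization (see [9]). We determine what these hexagons imply for the NFM, and show that no feature distribution does worse when $t\ge1/\sqrt2$.

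Vavasis [14] proved that exact nonnegative factorization is NP-hard. From that proof we borrow the idea of encoding a Boolean variable by a planar configuration with exactly two enclosing triangles. Complete positivity is also NP-hard to test [4], and Zhao and Gordon [15] conjectured hardness for symmetric factorization with simplex constraints. Our reduction respects these constraints, and works even when each cluster has a node of membership at least $t$, for any fixed $t<1$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta^{k-1}$ for the unit simplex in $\mathbb R^k$, $e_j$ for the coordinate vectors and $e$ for the all-ones vector. The inner product is $x\cdot y$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $M$, $M(L,L')$ is a submatrix, $M^+$ is the pseudoinverse, and $M\ge0$ is meant entrywise. Throughout, $\tau:=1/\sqrt2$.

## 2 Problem Formulation

### 2.1 Node Features Model

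**Definition 2.1** ([11]). Let $k\ge2$ and let $\mu$ be a distribution on $\Delta^{k-1}$. Draw $\theta^1,\dots,\theta^n$ independently from $\mu$. Let $\Theta$ have these vectors as rows, and put $P=\Theta\Theta^T$. The observed weights are
$$W_{ii'}=\log\frac{P_{ii'}}{1-P_{ii'}}\quad(i\ne i'),\qquad W_{ii}=0 .$$
Cluster $j$ is $V_j=\{i:\theta^i_j>1/2\}$. Node $i$ is *strong* if $\max(\theta^i)\ge\tau$.

A *feature matrix* is any matrix whose rows lie in the simplex. We allow weights $\pm\infty$. Observing $W$ is the same as observing the off-diagonal entries of $P$, which we call *scores*. In statements about Turing machines, the input consists of rational scores.

### 2.2 Anchors and Correct Partitions

**Definition 2.2.** The distribution $\mu$ is *$t$-anchored* if
$$\pi:=\min_{j\in[k]}\mu\{x:x_j\ge t\}>0 .$$
For $s>1/2$, a partition of the nodes is *$s$-correct* if it has exactly $k$ parts, which can be numbered so that part $j$ contains $\{i:\theta^i_j\ge s\}$.

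Nodes whose memberships are all below $s$ may be placed anywhere. We study the following question.

> *For which $s$ and $t$ can an $s$-correct partition be computed from $W$, for every $t$-anchored distribution and with no knowledge of $k$?*

The case $s=t=\tau$ is the question of [11, Section 3.1], for distributions under which every cluster has strong nodes.

### 2.3 Insufficiency of the Signs

Positive edges never join different clusters, so it is natural to try the components of the graph of positive edges. These can be too numerous, and they can separate recoverable nodes from their cluster.

**Example 2.3.** Let $\mu$ be uniform on $x=(0.62,0.38,0)$ and the three cyclic shifts of $(0.75,0,0.25)$. The inner products of $x$ with the other three points are $0.465$, $0.44$ and $0.095$, while $x\cdot x>1/2$. The copies of $x$ therefore form a fourth component. Since $1/0.62+1/0.75<3$, the algorithm below places them in the correct cluster.

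## 3 `norm-test` Recovery Algorithm

We identify each node with its feature vector. The algorithm rests on the fact that the norm of a feature vector bounds its largest entry from below.

Call a node $x$ a *candidate* if $\|x\|^2\ge1/2$. Every strong node is a candidate. For a candidate $x$, define
$$\sigma_x:=\sqrt{\|x\|^2-\tfrac12},\qquad \varphi_x:=\tfrac12+\tau\sigma_x .$$
Thus $\varphi_x$ is the solution in $[1/2,1]$ of $\varphi^2+(1-\varphi)^2=\|x\|^2$, and
$$\sigma_x=\tau(2\varphi_x-1),\qquad \tau-\sigma_x=2\tau(1-\varphi_x).\tag{1}$$

A candidate such as $(1/2,1/2,0)$ has the same norm as a strong node could have, yet lies between two clusters. The following test guards against such candidates. For candidates $a,b$ with $\varphi_a<\tau$, put
$$\ell_a(b):=\frac{a\cdot b-\sigma_a}{\tau-\sigma_a},\qquad
\lambda_a(b):=\begin{cases}\varphi_b&\text{if }\ell_a(b)>1-\varphi_b,\\ \max\{\ell_a(b),0\}&\text{otherwise.}\end{cases}$$
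We will see that if $a$ is strong, then $\lambda_a(b)$ is a lower bound on the membership of $b$ in the cluster of $a$. Call a candidate $a$ *admissible* if either $\varphi_a\ge\tau$, or
$$b\cdot b'\ge\lambda_a(b)\,\lambda_a(b')\quad\text{for all candidates }b,b'.$$
All of these quantities are functions of $P$.

**Algorithm 1** (`norm-test`). *Input:* $W$. *Output:* a partition of the nodes.

1. Compute the scores. Split $[n]$ into its three residue classes modulo 3. For each node $i$, let $L,L'$ be the classes not containing $i$, and set
$$P_{ii}=P(i,L')\,P(L,L')^+\,P(L,i).$$
2. Let $\mathcal A$ be the set of admissible candidates. While $\mathcal A\neq\emptyset$, choose $a\in\mathcal A$ of largest norm as a *representative*, and delete from $\mathcal A$ both $a$ and every $b$ with $a\cdot b\ge\varphi_a\varphi_b$. Call the representatives $a^1,\dots,a^{\hat k}$.
3. For $j\in[\hat k]$, let $K_j$ be the set of candidates $b$ such that $a^l\cdot b<\varphi_{a^l}\varphi_b$ for all $l\ne j$.
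4. Put each node $x$ in a part $j$ that maximizes
$$U_j(x):=\min_{b\in K_j}\frac{x\cdot b}{\varphi_b}.$$

If a step is undefined, the output is arbitrary. The algorithm uses $O(n^3)$ arithmetic operations and square roots. Each comparison involves a bounded number of square roots, so it also runs in polynomial time on rational scores.

### 3.1 Theoretical Guarantees

The first guarantee is deterministic.

**Theorem 3.1.** *Suppose each residue class contains a strong node of every cluster, and let $t_j=\max_i\theta^i_j$. Then `norm-test` returns exactly $k$ parts. They can be numbered so that a node $x$ lies in part $i$ whenever*
$$\frac1{x_i}+\frac1{t_j}<3\qquad\text{for all }j\ne i .$$

**Corollary 3.2.** *Let $t\in[\tau,1]$ and $s\in(1/2,1]$ satisfy $1/s+1/t<3$. For every $k$ and every $t$-anchored $\mu$, the output of `norm-test` is $s$-correct with probability at least $1-3k(1-\pi)^{\lfloor n/3\rfloor}$.*

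Since $2\sqrt2<3$, we may take $s=t=\tau$. This answers the question of [11] for all $\tau$-anchored distributions. In fact, every $s>(3+\sqrt2)/7$ is allowed when $t=\tau$.

A Dirichlet distribution is $t$-anchored for every $t<1$. For fixed Dirichlet parameters and any fixed $s>1/2$, the output is therefore $s$-correct with probability tending to one.

### 3.2 Proofs

We begin with Step 1, which uses a classical device from factor analysis [1].

**Lemma 3.3.** *If $P(L,L')$ has rank $k$, then Step 1 returns $\|\theta^i\|^2$ for every $i\notin L\cup L'$. The rank condition holds if both $L$ and $L'$ contain a strong node of every cluster.*

*Proof.* Write $P(L,L')=XY^T$, where $X=\Theta(L,:)$ and $Y=\Theta(L',:)$. If this product has rank $k$, then $X$ and $Y$ have full column rank. Hence $(XY^T)^+=(Y^T)^+X^+$, and
$$(\theta^i)^TY^T(Y^T)^+X^+X\theta^i=\|\theta^i\|^2 .$$
One strong node from each cluster gives a strictly diagonally dominant $k\times k$ matrix. In that case $X$ and $Y$ have rank $k$, and so does $XY^T$. ∎

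For a candidate $x$, let its *home* $j(x)$ be the index of a largest entry, with ties broken in any fixed way. If $m=\max(x)$, then $m\ge\|x\|^2\ge1/2$ and $\|x\|^2\le m^2+(1-m)^2$. Therefore
$$x_{j(x)}\ge\varphi_x,\qquad x_l\le1-\varphi_x\quad\text{for }l\ne j(x).\tag{2}$$
In particular, $x$ is strong if $\varphi_x\ge\tau$.

**Lemma 3.4.** *Let $a$ and $b$ be candidates.*

*(a) If $j(a)=j(b)$, then $a\cdot b\ge\varphi_a\varphi_b$. If in addition $b$ is strong, then $a\cdot b\ge\tau\varphi_a$.*

*(b) If $a$ and $b$ are strong and $j(a)\ne j(b)$, then $a\cdot b\le\varphi_a+\varphi_b-1$ and $a\cdot b<\varphi_a\varphi_b$.*

*(c) If $a$ is strong with home $j$, and $b_j\le1/2$, then $a\cdot b\le\tau b_j+\sigma_a(1-b_j)$.*

*Proof.* Part (a) follows from (2).

For (b), define $\vartheta_a\in[0,\pi/4]$ by $\cos\vartheta_a=\tau/\|a\|$, so that $\sin\vartheta_a=\sigma_a/\|a\|$. Define $\vartheta_b$ likewise. The angle between $a$ and $e_{j(a)}$ is at most $\vartheta_a$, and similarly for $b$. The angle between $a$ and $b$ is thus at least $\pi/2-\vartheta_a-\vartheta_b$, which gives
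$$a\cdot b\le\|a\|\|b\|\sin(\vartheta_a+\vartheta_b)=\tau(\sigma_a+\sigma_b)=\varphi_a+\varphi_b-1 .$$
The right side equals $\varphi_a\varphi_b-(1-\varphi_a)(1-\varphi_b)$. This proves the strict inequality unless, say, $\varphi_a=1$. In that case $a=e_{j(a)}$, and $a\cdot b\le1-\tau<\varphi_b$.

For (c), let $u=a_j\ge\tau$, and let $\rho\le\tau$ be the largest other entry of $a$. Then
$$(u-\tau+\rho)^2=(u-\tau)(u-\tau+2\rho)+\rho^2\le u^2-\tfrac12+\rho^2\le\sigma_a^2 .$$
So $0\le u-\tau\le\sigma_a-\rho$. Since $b_j\le1-b_j$, we obtain
$$a\cdot b\le ub_j+\rho(1-b_j)\le\tau b_j+\sigma_a(1-b_j).\qquad∎$$

**Lemma 3.5.** *Every strong node is admissible.*

*Proof.* Let $a$ be strong with home $j$. We may assume $\varphi_a<\tau$. It suffices to show that $b_j\ge\lambda_a(b)$ for every candidate $b$, because $b\cdot b'\ge b_jb'_j$.

By Lemma 3.4(c), either $b_j>1/2$ or $b_j\ge\ell_a(b)$. If $\ell_a(b)\le1-\varphi_b$, then $\ell_a(b)\le 1/2$, and both alternatives give $b_j\ge\ell_a(b)$. If $\ell_a(b)>1-\varphi_b$, both alternatives give $b_j>1-\varphi_b$. By (2), this forces $j(b)=j$ and $b_j\ge\varphi_b$. ∎

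A representative need not be strong. The next lemma shows that it still never deletes a strong node of another cluster.

**Lemma 3.6.** *Let $a$ be admissible. Suppose some strong node $y$ has $j(y)=j(a)$ and $\|y\|\le\|a\|$. Then $a\cdot z<\varphi_a\varphi_z$ for every strong node $z$ with $j(z)\ne j(a)$.*

*Proof.* Write $\alpha=\varphi_a$, $\beta=\varphi_z$ and $\psi=\varphi_y\le\alpha$. If $\alpha\ge\tau$, then $a$ is strong and Lemma 3.4(b) applies. Assume $\alpha<\tau$, and suppose for a contradiction that $a\cdot z\ge\alpha\beta$.

Lemma 3.4(a) gives $a\cdot y\ge\tau\alpha$, so $\ell_a(y)\ge1/2$ by (1). Hence $\lambda_a(y)=\psi$; this includes the boundary case $\ell_a(y)=\psi=1/2$. Admissibility now gives $y\cdot z\ge\psi\lambda_a(z)$.

By Lemma 3.4(b), $y\cdot z<\psi\beta$, so $\lambda_a(z)\ne\beta$. Thus $\ell:=\ell_a(z)$ satisfies $\ell\le1-\beta$. Moreover $\psi\ell\le y\cdot z\le\psi+\beta-1$. We record these facts as
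$$\beta\le1-\ell,\qquad 1-\beta\le\psi(1-\ell)\le\alpha(1-\ell).\tag{3}$$
From $a\cdot z\ge\alpha\beta$ and (1), we also have
$$1-\ell\le\frac{\tau-\alpha\beta}{2\tau(1-\alpha)}.\tag{4}$$

We first show that $\alpha$ and $\beta$ are small. The first inequality in (3), combined with (4), rearranges to
$$\tau(2\beta-1)\le(2\tau-1)\alpha\beta .$$
Next, apply Lemma 3.4(c) to the strong node $z$. Since $a_{j(z)}\le1-\alpha$ and $\sigma_z\le\tau$,
$$\alpha\beta\le a\cdot z\le\tau(1-\alpha)+\tau(2\beta-1)\alpha ,$$
which rearranges to
$$\tau(2\alpha-1)\le(2\tau-1)\alpha\beta .$$
Therefore $m=\max\{\alpha,\beta\}$ satisfies $2m-1-(2-\sqrt2)m^2\le0$. The left side is increasing on $[1/2,1]$ and exceeds $0.002$ at $m=0.61$. Hence $\alpha,\beta\in[0.5,0.61]$.

Finally, the second part of (3), combined with (4), says that
$$F(\alpha,\beta):=2\tau(1-\alpha)(1-\beta)-\alpha(\tau-\alpha\beta)\le0 .$$
On $[0.5,0.61]^2$, both partial derivatives
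$$\partial_\alpha F=2\alpha\beta-\tau-2\tau(1-\beta),\qquad\partial_\beta F=\alpha^2-2\tau(1-\alpha)$$
are negative. So $F(\alpha,\beta)\ge F(0.61,0.61)>0.01$, a contradiction. ∎

The threshold comes from the following inequality.

**Lemma 3.7.** *Let $z$ be strong with home $j$, let $x\in\Delta^{k-1}$, and let $i\ne j$. If $1/x_i+1/z_j<3$, then $x\cdot z<x_i\varphi_z$.*

*Proof.* Put $u=x_i$, $v=z_j$ and $w=1-v-z_i\ge0$. The hypothesis is equivalent to $(1-u)v<u(2v-1)$. As $v$ is the largest entry of $z$,
$$x\cdot z\le uz_i+(1-u)v<u(z_i+2v-1)=u(v-w).$$
It remains to show that $v-w\le\varphi_z$. This is clear if $v-w\le1/2$. Otherwise $w<v-1/2\le6v-4$, because $v\ge\tau>0.7$. Using $\|z\|^2\ge v^2+(1-v-w)^2$, we get
$$\|z\|^2-(v-w)^2-(1-v+w)^2\ge w(6v-4-w)\ge0 .$$
Since $r^2+(1-r)^2$ is increasing on $[1/2,1]$, this gives $v-w\le\varphi_z$. ∎

*Proof of Theorem 3.1.* By Lemma 3.3, Step 1 computes $P$ correctly. We show by induction that the representatives have distinct homes, and that each representative $a$ satisfies
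$$a\cdot z<\varphi_a\varphi_z\qquad\text{for all strong }z\text{ with }j(z)\ne j(a).\tag{5}$$

Suppose this holds for the representatives chosen so far, and call their homes *used*. By Lemma 3.4(a), no remaining candidate has a used home. By Lemma 3.5 and (5), every strong node with an unused home remains. Thus the loop continues exactly as long as some home is unused. The next representative has an unused home, and its norm is at least that of each strong node with this home. Lemma 3.6 then gives (5) for it, which completes the induction.

It follows that $\hat k=k$. Number the representatives by their homes. By (5), $K_j$ contains all strong nodes with home $j$. By Lemma 3.4(a), every member of $K_j$ has home $j$.

For $b\in K_i$ we have $x\cdot b\ge x_ib_i\ge x_i\varphi_b$, so $U_i(x)\ge x_i$. Now let $x$ satisfy the condition of the theorem, and let $j\ne i$. A node $z$ with $z_j=t_j$ is strong, so it lies in $K_j$. Lemma 3.7 gives
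$$U_j(x)\le\frac{x\cdot z}{\varphi_z}<x_i\le U_i(x).$$
Hence $x$ is placed in part $i$. Each part is nonempty, since the condition holds for strong nodes. ∎

*Proof of Corollary 3.2.* A given residue class contains no node with $\theta_j\ge t$ with probability at most $(1-\pi)^{\lfloor n/3\rfloor}$. Take a union bound over the three classes and the $k$ clusters, and apply Theorem 3.1. ∎

## 4 Limits of Recovery

In this section, a vector multiplying a matrix from the left is a row vector.

### 4.1 Warmup

For $r\in[2/3,1)$, put $r^*=r/(3r-1)$. Then $1/r+1/r^*=3$ and $1/2<r^*\le r$. Consider the feature matrices
$$H=\begin{bmatrix}r&0&1-r\\1-r&r&0\\0&1-r&r\\ r^*&1-r^*&0\\0&r^*&1-r^*\\1-r^*&0&r^*\end{bmatrix},\qquad
H'=\begin{bmatrix}r&1-r&0\\0&r&1-r\\1-r&0&r\\1-r^*&r^*&0\\0&1-r^*&r^*\\r^*&0&1-r^*\end{bmatrix}.$$
In both, every row has an entry at least $r^*$, and every column has an entry equal to $r$. Rows 1 and 4 lie in the same cluster in $H$, but in different clusters in $H'$.

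Let $C$ be the cyclic permutation matrix with rows $e_2,e_3,e_1$, and define
$$R=\frac{r(2r-1)I+r(1-r)C-(1-r)(2r-1)C^2}{3r^2-3r+1}.$$
Each row and each column of $R$ has two positive entries and one negative entry. We denote the negative entry by $-\nu$.

**Lemma 4.1.** *(a) The matrix $R$ is orthogonal, $Re=e$, and $HR=H'$.*

*(b) If $Q$ is a $3\times3$ orthogonal matrix with $Q^Te=e$ and $HQ\ge0$, then $Q$ is $I$ or $R$, up to the order of its columns.*

*Proof.* (a) The top half of $H$ is the invertible matrix $A=rI+(1-r)C^2$, and the top half of $H'$ is $A^T$. Multiplying out gives $AR=A^T$. Circulant matrices commute, so $R=A^{-1}A^T$ is orthogonal and fixes $e$.

The bottom halves are $B=r^*I+(1-r^*)C$ and $B'=(1-r^*)I+r^*C$. With $d=r+r^*-2rr^*$, we have
$$BA^T=rr^*I+dC+(1-r)(1-r^*)C^2,\qquad B'A=dI+rr^*C+(1-r)(1-r^*)C^2 .$$
The relation $1/r+1/r^*=3$ says that $d=rr^*$. So these products agree, and $BR=B'$.

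(b) Each column $q$ of $Q$ lies on the circle $\{q:\|q\|=1,\ e\cdot q=1\}$ and satisfies $Hq\ge0$. The columns of $I$ and $R$ are six distinct points with these properties. They cut the circle into six open arcs.

Each row $h$ of $H$ is orthogonal to exactly one column of $I$ and exactly one column of $R$. The nonconstant affine function $q\mapsto h\cdot q$ is negative on one of the two open arcs joining these two points. That arc contains none of the six points, so it is one of the six arcs.

The zeros of $H$ and $H'$ show that the six rows give six different pairs of endpoints. Hence all six arcs are excluded, and $q$ is a column of $I$ or $R$. Since $R$ has no zero entry, no column of $I$ is orthogonal to a column of $R$. The claim follows. ∎

### 4.2 Theoretical Guarantees

The first result shows that the inequality in Corollary 3.2 cannot be relaxed, even to equality.

**Theorem 4.2.** *Let $k\ge3$, $t\in[2/3,1)$ and $s>1/2$ satisfy $1/s+1/t\ge3$. For every $n$ and every algorithm, even one that knows $k$, $s$ and $t$, there is a $t$-anchored $\mu$ with $\pi\ge1/(2k)$ for which the output is $s$-correct with probability at most*
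$$2^{-\lfloor k/3\rfloor}+2k\exp(-n/2k).$$

In that theorem, the weights do not determine the answer. One might hope to pass the threshold efficiently on the instances where they do. The second result rules this out.

**Theorem 4.3.** *Fix $t\in[2/3,1)$ and $s>1/2$ with $1/s+1/t>3$, and fix a polynomial $n(k)\ge k^2$. Consider the distributions $\mu$ on $\Delta^{k-1}$, for all $k$, that have rational scores and satisfy the following conditions.*

1. *The distribution is $t$-anchored, with $\pi\ge1/(9k)$.*
2. *Every point in its support has an entry at least $s$.*
3. *With probability at least $0.99$ over a sample of $n(k)$ nodes, all feature matrices with $k$ columns that yield $W$ have the same clusters, up to order.*

*Suppose a randomized polynomial-time algorithm, given $k$ and the scores of $n(k)$ nodes, returns an $s$-correct partition with probability at least $2/3$ for each such $\mu$. Then $\mathsf{NP}=\mathsf{RP}$.*

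For comparison, if $t\ge\tau$ and $1/s+1/t<3$, then `norm-test` succeeds under condition 1 alone, with $n=O(k\log k)$ nodes.

### 4.3 Proofs

*Proof of Theorem 4.2.* Take $r=t$, so that $s\le r^*$, and let $m=\lfloor k/3\rfloor$. Choose $m$ disjoint triples of coordinates. For $\omega\in\{0,1\}^m$, form a list of points as follows. In triple $i$, place the six rows of $H$ if $\omega_i=0$ and those of $H'$ if $\omega_i=1$, padded with zeros. Add $e_j$ for each leftover coordinate $j$. Let $\mu_\omega$ be uniform on this list.

The list has at most $2k$ points, so $\mu_\omega$ is $t$-anchored with $\pi\ge1/(2k)$. By Lemma 4.1(a), the Gram matrix of the list does not depend on $\omega$. Couple the models by drawing the same list positions and the same random bits for the algorithm. The output is then the same for all $\omega$.

Every position is drawn, except with probability at most $2k\exp(-n/2k)$. In that case an $s$-correct partition puts rows 1 and 4 of triple $i$ together exactly when $\omega_i=0$. The output is therefore $s$-correct for at most one $\omega$. Averaging over $\omega$ proves the bound. ∎

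For $k=3$, all weights in this example are finite. For larger $k$ and $1/s+1/t>3$, they can be made finite by increasing $r$ slightly and mixing each point with a small multiple of $e/k$.

We turn to Theorem 4.3. Each Boolean variable is represented by a copy of $H$. A false literal will force a small amount of mass out of a coordinate belonging to its clause. A common reservoir can replace this mass unless all literals of the clause are false.

**The construction.** Fix a rational $r\in(t,1)$ with $r^*>s$. This is possible because $s<t/(3t-1)$. Constants in $O(\cdot)$ depend only on $r$. The notation $o(1)$ refers to $k\to\infty$, uniformly over the formula.

Let $\Phi$ be a CNF formula with $p$ variables and $m$ clauses. Each clause $c$ has $|c|\in\{1,2,3\}$ literals, on distinct variables. We use $k=3p+m+1$ coordinates, divided into *blocks*:

- three coordinates for each variable;
- one coordinate $c$ for each clause $c$;
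- one reservoir coordinate $0$.

Put $R_0=I$ and $R_1=R$. For an assignment $\omega\in\{0,1\}^p$, let $Q_\omega$ be block diagonal, with $R_{\omega_i}$ on the block of variable $i$ and $1$ on each single coordinate.

Consider a literal that is true when $\omega_i=b$. Its three *probes* $\xi$ are the rows of $R_b^T$, placed in the block of variable $i$. On this block, the three vectors $\xi Q_\omega$ form the matrix $R_b^TR_{\omega_i}$, which is $I$, $R$ or $R^T$. Consequently:

- If the literal is true, then $\xi Q_\omega\ge0$ for each of its probes.
- If it is false, then the minimum of $(\xi Q_\omega)_l$ over its probes is $-\nu$, for each coordinate $l$ of the block.

Set
$$\delta=k^{-8},\qquad\varepsilon=k^{-11},\qquad\kappa_c=3\nu(|c|-1),\qquad\gamma_c=1+\kappa_c+\nu .$$
Let $Z$ be the matrix with the following rows.

- *Base rows:* $(1-\delta)h+\delta e/k$, where $h$ is either $e_0$ or a row of $H$ placed in a variable block.
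- *Clause rows:* for each clause $c$ and each probe $\xi$ of a literal of $c$,
$$v_{c,\xi}=(1-\gamma_c\varepsilon)e_c+\varepsilon\Big(\xi+\kappa_ce_0+\frac\nu k e\Big).$$

The matrix $Z$ is rational and computable in polynomial time. It has at most $9k$ rows, each summing to one.

Let $Z_0$ be the same matrix with $\delta=\varepsilon=0$. Each row of $Z_0$ is supported on one block, and we associate the corresponding row of $Z$ with that block. Corresponding rows are at distance $O(\delta)$.

For large $k$, $Z$ has rank $k$. Indeed, the first three base rows of each variable, the reservoir row and one row per clause form a strictly diagonally dominant matrix.

**Lemma 4.4.** *For large $k$, if $\Phi$ is satisfiable, then there is an orthogonal $Q$ such that $ZQ$ is a feature matrix with positive entries.*

*Proof.* Let $\omega$ satisfy $\Phi$. We build a skew-symmetric matrix $M$, starting from zero. For each clause $c$, and each coordinate $l$ in the block of a false literal of $c$, add $\nu$ to the entries $(c,l)$, $(l,0)$ and $(0,c)$, and subtract $\nu$ from the transposed entries.

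Then $Me=0$ and $\|M\|=O(k)$. In row $c$, we have $M_{cl}=\nu$ on the blocks of the false literals of $c$. Since $c$ has at most $|c|-1$ false literals, $M_{c0}\ge-\kappa_c$. The other entries of row $c$ are zero.

The matrix $Q=Q_\omega\exp(\varepsilon M)$ is orthogonal and fixes $e$, so the rows of $ZQ$ sum to one. Since $hQ_\omega\ge0$, every entry of a base row of $ZQ$ is at least $\delta/k-O(\varepsilon k)>0$.

For a clause row, coordinate $c$ is $1-o(1)$. For $l\ne c$,
$$(v_{c,\xi}Q)_l=\varepsilon\Big[(\xi Q_\omega)_l+M_{cl}+\kappa_c\mathbf 1_{\{l=0\}}+\frac\nu k\Big]+O(\varepsilon^2k^2).$$
The first three terms in the bracket have a nonnegative sum. The entry is thus at least $\varepsilon\nu/k-O(\varepsilon^2k^2)>0$. ∎

**Lemma 4.5.** *For large $k$, let $Y$ be a feature matrix with $k$ columns such that $YY^T=ZZ^T$. Then there is a satisfying assignment $\omega$ of $\Phi$ such that, after a permutation of the columns, $Y=Z_0Q_\omega+o(1)$ entrywise.*

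*Proof.* Since $Z$ has rank $k$, we have $Y=ZQ$ with $Q$ orthogonal. From $Z(Qe-e)=0$ we get $Qe=e$, and hence $Q^Te=e$.

*Step 1: $Q$ is nearly block diagonal.* Two rows of $Y$ associated with different blocks are nonnegative and have inner product $O(\delta)$. Hence, in each column of $Y$, the entries are $O(\sqrt\delta)$ outside the rows of a single block. Assign the column to that block.

Let $q$ be the corresponding column of $Q$. For each row $h$ of $Z_0$ from any other block, $|h\cdot q|=O(\sqrt\delta)$. The fixed matrix $H$ has rank three, so every entry of $q$ outside the assigned block is $O(\sqrt\delta)=O(k^{-4})$.

The rows of $Q$ indexed by a block $J$ have total squared norm $|J|$. A column assigned to $J$ contributes $1-O(k\delta)$ to this total, and any other column contributes $O(\delta)$. As $k^2\delta=o(1)$, exactly $|J|$ columns are assigned to $J$. After permuting the columns, all entries of $Q$ outside the diagonal blocks are $O(k^{-4})$.

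*Step 2: $Q$ encodes an assignment.* The diagonal block $X$ of a variable satisfies
$$X^TX=I+o(1),\qquad X^Te=e+o(1),\qquad HX\ge-o(1).$$
By Lemma 4.1(b) and compactness in this fixed dimension, $X$ is within $o(1)$ of $I$ or $R$, up to column order. The blocks of size one equal $1+o(1)$, by the column sums. After a further permutation, there is therefore an assignment $\omega$ with $\|Q-Q_\omega\|=o(1)$. This gives $Y=Z_0Q_\omega+o(1)$.

*Step 3: the assignment satisfies $\Phi$.* Suppose all literals of a clause $c$ are false, and let $g=e_cQ$. For every $l\ne c$ and every probe $\xi$ of a literal of $c$, the inequality $(v_{c,\xi}Q)_l\ge0$ reads
$$(1-\gamma_c\varepsilon)\,g_l\ge-\varepsilon\Big[(\xi Q)_l+\kappa_cQ_{0l}+\frac\nu k\Big].\tag{6}$$
For each of the $3|c|$ coordinates $l$ in the blocks of these literals, choose $\xi$ with $(\xi Q)_l=-\nu+o(1)$. For any other $l\neq c$, every choice gives $(\xi Q)_l=O(k^{-4})$.

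Now sum (6) over $l\ne c$. The rows of $Q$ sum to one, so $\sum_{l\ne c}g_l=1-g_c$ and $\sum_{l\ne c}Q_{0l}=1+o(1)$. We obtain
$$(1-\gamma_c\varepsilon)(1-g_c)\ge\varepsilon\big(3\nu|c|-\kappa_c-\nu-o(1)\big)=\varepsilon\big(2\nu-o(1)\big).\tag{7}$$

On the other hand, let $g_+$ and $g_-$ be the sums of the positive and negative parts of $g_l$ over $l\ne c$. By (6), $g_-=O(k\varepsilon)$. By Step 1, $g_+\le1/2$. Since $\|g\|=1$ and $0<g_c\le1$,
$$g_+-g_-=1-g_c\le1-g_c^2\le g_+^2+g_-^2 .$$
It follows that $g_+\le2(g_-+g_-^2)=O(k\varepsilon)$. The same display then gives $1-g_c=O(k^2\varepsilon^2)=o(\varepsilon)$, contradicting (7). ∎

*Proof of Theorem 4.3.* We use the theorem of Valiant and Vazirani [13]: if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable CNF formula, then $\mathsf{NP}=\mathsf{RP}$. Introducing one variable per gate reduces to clauses of at most three literals and preserves uniqueness. Adding fresh variables with unit clauses makes $k$ as large as needed.

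Given $\Phi$, compute $ZZ^T$. Draw $n(k)$ row indices independently and uniformly, and give the corresponding scores to the assumed algorithm, stopping it at its time bound.

Suppose $\Phi$ has a unique satisfying assignment $\omega$. Then this input is a sample from the NFM in which $\mu$ is uniform on the rows of the matrix $ZQ$ of Lemma 4.4. All its weights are finite.

By Lemma 4.5, $ZQ$ is entrywise within $o(1)$ of $Z_0Q_\omega$, up to column order. Every row of $Z_0Q_\omega$ has an entry at least $r^*>s$, and every column has an entry at least $r>t$. Conditions 1 and 2 therefore hold.

Since $n(k)\ge k^2$, with probability at least $0.99$ every row index is drawn in each residue class. On this event, each matrix $P(L,L')$ of Lemma 3.3 has rank $k$. By that lemma, any feature matrix with $k$ columns that yields $W$ has Gram matrix $P$, including the diagonal. Nodes with the same row index then have equal features. Lemma 4.5 and the uniqueness of $\omega$ show that the clusters are those given by $Z_0Q_\omega$. This proves condition 3.

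On the same event, an $s$-correct partition reveals $\omega$, because base rows 1 and 4 of variable $i$ are together exactly when $\omega_i=0$. We therefore find $\omega$ with probability at least $2/3-0.01>1/2$. ∎

**Remark 4.6.** Lemmas 4.4 and 4.5 also give a deterministic reduction. It is NP-hard to decide whether a rational matrix of rank $k$ equals $YY^T$ for some feature matrix $Y$ with $k$ columns. For each fixed $t<1$, this remains true under the promise that every such $Y$ has an entry at least $t$ in each column.

## 5 Conclusions

For $k\ge3$ and $1/\sqrt2\le t<1$, the curve $1/s+1/t=3$ is the exact limit of recovery over all $t$-anchored feature distributions. On one side, a single parameter-free algorithm succeeds. On the curve and beyond it, recovery is impossible in the worst case. Strictly beyond it, and with $k$ growing, recovery is computationally hard even when the weights determine the clusters.

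Our algorithm uses exact weights, as the NFM provides, and we have not analyzed perturbed weights. It does not use the semidefinite programs of [11], so we make no claim about the conjectures concerning those programs. The lower bounds also hold for $2/3\le t<1/\sqrt2$, but the proof of the upper bound does not. We leave open whether the same curve is the threshold in that range.
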